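# Large Deviations for the Eigenvectors of Large Dimensional Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

Let $M_n=(1/s)V_nV_n^{\mathrm T}$, where $V_n$ is $n\times s$ with i.i.d. standardized entries and $n/s\to y>0$. Let $G_n$ be the measure that weights each eigenvalue of $M_n$ by the squared projection of a unit vector $x_n$ on its eigenvector. Assume that $t^{-2}\log Ee^{tv_{11}}$ has a finite limit as $|t|\to\infty$, as it does for all bounded entries. Assume also that $x_n$ is asymptotically the sum of a fixed $\ell^2$ vector and a vector whose coordinates are of order $n^{-1/2}$ and have a limiting empirical law. We prove a full large deviation principle for $G_n$, with a variational formula for the rate. When the $\ell^2$ part is absent, we give a necessary and sufficient condition for the rate to be that of the Wishart matrix. For nonnormal entries, the set of $y$ meeting this condition is either empty or an interval $[y_c,1/y_c]$ with $0<y_c\le1$. For random signs it is $\{1\}$. Only normal entries give the Wishart rate in all the directions considered.

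*Key words and phrases:* sample covariance matrices, eigenvectors, spectral measure, large deviations, Lindeberg method.

## 1. INTRODUCTION

This paper concerns rare events for the eigenvectors of the following matrices. Let $\{v_{ij}\}$ be i.i.d. with law $\mu$, put $\Lambda(t)=\log Ee^{tv_{11}}$, and assume throughout that

$$E(v_{11})=0,\qquad E(v_{11}^2)=1,\tag{1.1}$$

$$\sigma_\infty^2=\lim_{|t|\to\infty}2\Lambda(t)/t^2\quad\text{exists and is finite.}\tag{1.2}$$

Then $\sigma_*^2=\sup_{t\ne0}2\Lambda(t)/t^2$ lies in $[1,\infty)$. Bounded laws satisfy (1.2), as do their convolutions with normal laws. We write $\gamma$ for $N(0,1)$.

Let $V_n=(v_{ij})$ be $n\times s$ with $n/s\to y\in(0,\infty)$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M_n=(1/s)V_nV_n^{\mathrm T}$. Their empirical distribution function $F_n$ converges to the Marchenko–Pastur distribution function $F_y$. For a nonrandom unit vector $x_n$, let $w_i$ be its squared inner product with the $i$th eigenvector, and set

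$$G_n=\sum_iw_i\delta_{\lambda_i},\qquad X_n(t)=\sqrt{n/2}\,\sum_{i\le nt}(w_i-1/n).$$

When $\mu=\gamma$ the eigenvectors are Haar distributed and $X_n$ converges to Brownian bridge. Silverstein [16, 17] used this fact to test how close the eigenvectors are to Haar distributed for other $\mu$. Under moment assumptions, he showed that integrals of analytic functions against $G_n-F_n$ have the Wishart fluctuations in every direction exactly when $E(v_{11}^4)=3$. He asked whether finer properties require $\mu$ to resemble $\gamma$ more closely. Fluctuations and rates of convergence have since been studied in [19, 2, 21] and elsewhere.

We take up the question for deviations of order one, which have exponentially small probability. All large deviation principles (LDPs) for measures are at speed $s$ and in the weak topology.

The Wishart case is known. Put $g(u)=u-1-\log u$. Suppose $G$ is the spectral measure of $LL^{\mathrm T}$ at $e_1$, where $L$ is a bounded infinite lower bidiagonal matrix with diagonal $\alpha_i>0$ and subdiagonal $\beta_i>0$. The first $2k$ moments of $G$ determine $(\alpha_i,\beta_i)_{i\le k}$. Set

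$$I_0(G)=\frac12\sum_{i\ge1}\big[g(\alpha_i^2)+y\,g(\beta_i^2/y)\big],\tag{1.3}$$

and set $I_0=\infty$ for all other $G$. The level sets of $I_0$ are continuous images of compact sets of coefficients, so they are compact. This is the rate for $\mu=\gamma$. See Gamboa and Rouault [11], and Gamboa, Nagel and Rouault [10], who identify it through a sum rule. Spiked versions are treated in [15]. These results rest on exact distributions, which are not available for general $\mu$.

For general sub-Gaussian entries, the closest published work concerns the largest eigenvalue. Guionnet and Husson [12] showed that its rate is the Gaussian one when $\sigma_*=1$; see also [14]. For Wigner matrices, Augeri, Guionnet and Husson [1] and Cook, Ducatez and Guionnet [5] found that localization changes the rate when $\sigma_*>1$. We shall see that for $G_n$ the condition $\sigma_*=1$ is in general not enough.

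We assume that, after a reordering of coordinates, there are $a\in\ell^2$ and a probability measure $\rho$ such that

$$x_{ni}\to a_i\ \text{ for each }i,\qquad \frac1n\sum_i\delta_{\sqrt n\,x_{ni}}\Rightarrow\rho,\qquad \sum_ia_i^2+\int t^2\,d\rho=1.\tag{1.4}$$

This covers coordinate vectors, the vector $n^{-1/2}(1,\dots,1)$, typical points of the sphere, and combinations of these.

The rate is an infimum over objects that do not depend on $n$. A *model* $\mathfrak m$ consists of the following.

(i) Integers $p\ge p_0\ge0$, $q\ge q_0\ge0$ and $d>\max(p,q)$. We put $\pi=\mu^{\otimes p_0}\otimes\gamma^{\otimes(p-p_0)}$ and $\pi'=\mu^{\otimes q_0}\otimes\gamma^{\otimes(q-q_0)}$.

(ii) Probability measures $\nu(dz)$ on $\mathbb R^p$ and $\nu'(dt,dz)$ on $\mathbb R\times\mathbb R^q$ with finite second moments, the first marginal of $\nu'$ being $\rho$.

(iii) Matrices $B$, $R$, $C$ of sizes $p\times q$, $p\times d$, $d\times q$, and a vector $x''\in\mathbb R^d$, with

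$$RR^{\mathrm T}=\int zz^{\mathrm T}d\nu,\quad C^{\mathrm T}C=y\int zz^{\mathrm T}d\nu',\quad C^{\mathrm T}x''=\sqrt y\int tz\,d\nu',\quad |x''|^2=\int t^2d\rho.$$

(iv) A vector $x'\in\mathbb R^p$ that vanishes beyond coordinate $p_0$, and whose nonzero coordinates are terms $a_i$ with distinct indices $i$.

(v) A bounded matrix $T=(T_{ij})_{i,j\ge1}$ with $T_{ij}=0$ for $|i-j|>d$ and $T_{ij}\ge0$ for $|i-j|=d$.

Regard $\mathbb R^d$ as a subspace of $\ell^2$. Let $G_{\mathfrak m}$ be the spectral measure of $\mathbf A\mathbf A^{\mathrm T}$ at $\mathbf x$, where

$$\mathbf A=\begin{pmatrix}B&R\\ C&T\end{pmatrix},\qquad \mathbf x=\begin{pmatrix}x'\\ x''\end{pmatrix}.\tag{1.5}$$

Its total mass is $|\mathbf x|^2\le1$. With $\mathcal H$ denoting relative entropy, the *cost* of $\mathfrak m$ is

$$c(\mathfrak m)=\sum_{i,j}\frac{B_{ij}^2}{2\sigma_{ij}^2}+\mathcal H(\nu|\pi)+y\,\mathcal H(\nu'|\rho\otimes\pi')+\mathcal C(T),\tag{1.6}$$

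$$\mathcal C(T)=\frac12\sum_{|i-j|<d}T_{ij}^2+\frac12\sum_i\big[g(T_{i,i+d}^2)+y\,g(T_{i+d,i}^2/y)\big].$$

Here $\sigma_{ij}=\sigma_*$ if $i>p_0$ and $j>q_0$, and $\sigma_{ij}=\sigma_\infty$ otherwise. We take $0/0=0$ and $b/0=\infty$ for $b>0$. Let $d_{\rm BL}$ be the bounded Lipschitz distance between finite measures.

**THEOREM 1.** *Under (1.1), (1.2) and (1.4), $G_n$ satisfies the LDP on the probability measures on $[0,\infty)$ with the good rate function*

$$I(G)=\lim_{\delta\downarrow0}\ \inf\{c(\mathfrak m):d_{\rm BL}(G_{\mathfrak m},G)<\delta\}.$$

In (1.5), the first $p_0$ rows represent single rows of $V_n$, and the next $p-p_0$ represent averages over about $\sqrt n$ rows. The columns are read in the same way. The rest of $V_n$ behaves as if it were normal and is represented by $T$.

The formula lets us decide exactly when the Wishart rate persists. For $0\le\tau\le1$, say that $\mu$ satisfies $(\mathrm C_\tau)$ if, for every $p$ and every symmetric $p\times p$ matrix $\Theta$ with eigenvalues $\theta_i<1$,

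$$\int e^{z^{\mathrm T}\Theta z/2}\,d\mu^{\otimes p}(z)\le\prod_{\theta_i>0}(1-\theta_i)^{-1/2}\prod_{\theta_i<0}(1-\theta_i)^{-\tau/2}.\tag{1.7}$$

**THEOREM 2.** *Assume (1.1), (1.2), and (1.4) with $a=0$. Then $I\le I_0$. Moreover, $I=I_0$ if and only if $\mu$ satisfies $(\mathrm C_\tau)$ with $\tau=1-\min(y,1/y)$.*

**COROLLARY 1.** *In the setting of Theorem 2, let $\mu\ne\gamma$. The set of $y$ for which $I=I_0$ does not depend on $\rho$. It is empty if $\sigma_*>1$. If $\sigma_*=1$, it equals $[y_c,1/y_c]$ for some $y_c\in(0,1]$, and $y_c=1$ when $\mu$ has an atom. If $v_{11}=\sqrt b\,\eta+\sqrt{1-b}\,\zeta$, with $0<b<1$, $\eta$ a symmetric random sign and $\zeta$ an independent standard normal, then $\sigma_*=1$ and $y_c\le b$.*

Thus $E(v_{11}^4)=3$ is neither necessary nor sufficient for the Wishart rate in these directions. In coordinate directions the entries must be exactly normal. To state this for $X_n$ as well, let $\Gamma_n=\sum_iw_i\delta_{i/n}$. Its distribution function is $\sqrt{2/n}\,X_n(t)+[nt]/n$.

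**COROLLARY 2.** *Assume (1.1) and (1.2).*

(a) *$I=I_0$ for all sequences satisfying (1.4) if and only if $\mu=\gamma$. It is enough to test $e_1$ and $(e_1+e_2)/\sqrt2$.*

(b) *If $y\le1$ and (1.4) holds, then $\Gamma_n$ satisfies the LDP with rate $\inf\{I(G):G\circ F_y^{-1}=\Gamma\}$. This rate agrees with the one for Haar distributed eigenvectors in both directions of* (a) *if and only if $\mu=\gamma$.*

Theorem 1 is proved in Section 2, Theorem 2 in Section 3, and the corollaries in Section 4. The main step is to show that the vectors $x_n,\ V_n^{\mathrm T}x_n,\ V_nV_n^{\mathrm T}x_n,\dots$ detect $\mu$ only through $o(n)$ rows and columns. It rests on a replacement lemma, proved in Section 5.

Several ingredients are borrowed. Fixing the localized part of a vector at negligible entropy cost, and the roles of $\sigma_*$ and $\sigma_\infty$, come from [1, 5]. Lindeberg's method is applied to smoothed extrema in [4] and to likelihood ratios in [6]. The bidiagonal and band reductions of normal matrices are from [18, 8, 3].

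We do not treat laws for which the limit (1.2) fails to exist, or vectors with mass on coordinates of size between $n^{-1/2}$ and $1$. Also, $G_n$ records outlying eigenvalues, and we do not claim that every failure of $I=I_0$ in Theorem 2 is visible in $X_n$ alone.

## 2. PROOF OF THEOREM 1

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm, and $A=V_n/\sqrt s$. For any matrix $A$, put $\tilde A=\begin{pmatrix}0&A\\A^{\mathrm T}&0\end{pmatrix}$. It acts on vectors indexed by the rows and columns of $A$. The $t$th moment of the spectral measure of $AA^{\mathrm T}$ at $x$ is $|\tilde A^tx|^2$.

By [20, Theorem 4.4.5], for every $c$ there is $D\ge1$ such that

$$P(\|A\|>D)\le e^{-cs}\quad\text{for large }n.\tag{2.1}$$

The same holds for submatrices. In particular, $G_n$ is exponentially tight.

A vector is *$K$-flat* if its coordinates are at most $K/\sqrt s$ in modulus. A sequence of vectors is *spread* if, for each $\varepsilon>0$, there is $K$ such that its terms are eventually within $\varepsilon$ of $K$-flat vectors. The restriction of a spread sequence to $o(s)$ coordinates tends to $0$. A sequence $u$ is spread if $s\sum u_i^4$ is bounded, or if the empirical law of the $\sqrt s\,u_i$ converges together with its second moment.

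Let $S$ be a set of $o(s)$ rows containing the first $[\log n]$. Fatou's lemma, applied on $S$ and on its complement, and the last identity in (1.4) give

$$x_n|_S\to a\ \text{ in }\ell^2,\qquad \sum_{i\notin S}x_{ni}^2\to\int t^2d\rho.\tag{2.2}$$

A *$c$-sequence* is a sequence of events $\mathcal E_n$, defined for infinitely many $n$, with $P(\mathcal E_n)\ge e^{-cs-o(s)}$. Convergence *on* $\mathcal E_n$ means uniform convergence on these events to a nonrandom limit. To *refine* a $c$-sequence is to pass to smaller events and a subsequence that still form a $c$-sequence.

If $\mathcal E_n$ is covered by $e^{o(s)}$ events, we may refine so that one of them holds. Hence any random element of a fixed compact metric space converges after refinement. By (2.1) we may also impose $\|A\|\le D$.

The proof requires three lemmas.

**LEMMA 2.1.** *Let $Y,Y'$ be $n'\times s'$ matrices, $n'\le n$, $s'\le s$, such that $\sqrt s\,Y$ and $\sqrt s\,Y'$ have i.i.d. entries with laws $\mu$ and $\gamma$, in either order. Fix $k,K,\varepsilon,c$. Let $\mathcal U$ be a nonrandom set of families $(u_t,f_t)_{0\le t<k}$ of $K$-flat vectors, and put*

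$$\Delta(Y)=\inf_{\mathcal U}\Big(\sum_t|\tilde Yu_t-f_t|^2\Big)^{1/2}.$$

*Then, uniformly in $\mathcal U$,*

$$P(\Delta(Y)\le\varepsilon)\le e^{o(s)}P(\Delta(Y')\le3\varepsilon)+e^{-cs}.$$

(The proof is in Section 5.)

Let $A(Y)$ be obtained from $Y$, the *bulk*, by adjoining a nonrandom *border* of rows and columns, with $\|A(0)\|\le D$. Fix a vector $x$ and numbers $\ell_0,\dots,\ell_k$. An *$(\varepsilon,K)$-chain* for $Y$ is a family $z_0,\dots,z_k$ such that

$$|z_0-x|\le\varepsilon,\qquad|\tilde A(Y)z_t-z_{t+1}|\le\varepsilon\ \ (t<k),\qquad\big||z_t|-\ell_t\big|\le\varepsilon,$$

and such that the bulk parts of $z_t$ and of $\tilde A(0)z_t$ are within $\varepsilon$ of $K$-flat vectors.

**COROLLARY 2.1.** *There is $C_1=C_1(c,k,D,\mu,y)$ such that, uniformly in the border,*

$$P(Y\text{ has an }(\varepsilon,K)\text{-chain})\le e^{o(s)}P\Big(\max_{t\le k}\big||\tilde A(Y')^tx|-\ell_t\big|\le C_1\varepsilon\Big)+e^{-cs}.$$

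*Proof.* Consider all families $z$ satisfying the conditions that do not involve $Y$. These include the bound $\varepsilon$ on the border part of $\tilde A(0)z_t-z_{t+1}$. For each such family, let $u_t$ and $b_t$ be flat approximations to the bulk parts of $z_t$ and $\tilde A(0)z_t$. Put $f_t=u_{t+1}-b_t$. This defines a set $\mathcal U$ of $2K$-flat families.

By (2.1) we may bound $\|Y\|$ and $\|Y'\|$ by a constant. A chain for $Y$ then gives $\Delta(Y)=O(\varepsilon)$. Conversely, $\Delta(Y')=O(\varepsilon)$ gives a family with $|\tilde A(Y')z_t-z_{t+1}|=O(\varepsilon)$. By induction, $|\tilde A(Y')^tx-z_t|=O(\varepsilon)$. None of these constants depends on $K$. Apply Lemma 2.1 with $c+1$ in place of $c$. ∎

**LEMMA 2.2.** *Let $\zeta_1,\dots,\zeta_N$, $N\asymp s$, be random vectors of fixed dimension with $\sum|\zeta_i|^2=O(s)$ on a $c$-sequence. After refinement, there is a nonrandom set of $o(s)$ indices outside which the empirical law of the $\zeta_i$ converges together with its second moments.*

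*Proof.* The empirical laws lie in a weakly compact set, so we may assume that they converge to some $\nu$. If $K_n\to\infty$ slowly enough, then $N^{-1}\sum|\zeta_i|^21\{|\zeta_i|\le K_n\}\to\int|z|^2d\nu$. The set $\{i:|\zeta_i|>K_n\}$ has $O(s/K_n^2)$ elements. It therefore takes $e^{o(s)}$ values and can be fixed by refinement. ∎

**LEMMA 2.3.** *Let*

$$A_n=\begin{pmatrix}B_n&R_n\\C_n&Y\end{pmatrix},\qquad\hat x_n=\begin{pmatrix}x'_n\\x''_n\end{pmatrix},$$

*where $Y$ is $(n-o(s))\times(s-o(s))$ with i.i.d. $N(0,1/s)$ entries and everything else is nonrandom. Suppose, for limits of the sizes in* (iii) *and* (iv), *that*

$$B_n\to B,\quad x'_n\to x',\quad R_nR_n^{\mathrm T}\to RR^{\mathrm T},\quad(x''_n,C_n)^{\mathrm T}(x''_n,C_n)\to(x'',C)^{\mathrm T}(x'',C).\tag{2.3}$$

*There are random orthonormal families $(\phi_i)$ and $(\psi_j)$, of lengths tending to infinity, such that $T_n=(\phi_i^{\mathrm T}Y\psi_j)$ has the following properties.*

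(a) *Every $c$-sequence can be refined so that $T_n\to T$ entrywise, with $T$ as in* (v) *and $\mathcal C(T)\le c$. Conversely, if $\mathcal C(T)<\infty$, then $T_n\to T$ on a $\mathcal C(T)$-sequence that is defined for all large $n$ and depends only on $T_n$.*

(b) *Let $\iota$ be the identity on $\mathbb R^p$ and $\mathbb R^q$, and let it send the standard bases of the two copies of $\ell^2$ to $(\phi_i)$ and $(\psi_j)$. Then $\iota\mathbf x=\hat x_n+o(1)$. If $T_n\to T$, then $\tilde A_n\iota z=\iota\tilde{\mathbf A}z+o(1)$ for each finitely supported $z$. In particular, $|\tilde A_n^t\hat x_n|\to|\tilde{\mathbf A}^t\mathbf x|$.*

(c) *For such $z$, the bulk part of $\iota z$ is, up to $o(1)$, a fixed linear combination of $x''_n$ and the columns of $C_n$ and $R_n^{\mathrm T}$, plus two vectors independent of $T_n$. Each of these two is uniform on a sphere of fixed radius in a nonrandom subspace of dimension of order $s$.*

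*Proof.* By (2.3) and polar decomposition, there are frames $\Phi=(\phi_1,\dots,\phi_d)$ and $\Psi=(\psi_1,\dots,\psi_d)$ with

$$(x''_n,C_n)=\Phi(x'',C)+o(1),\qquad R_n^{\mathrm T}=\Psi R^{\mathrm T}+o(1).\tag{2.4}$$

Take $\Phi$ and $\Psi$ nonrandom on the ranges of $(x'',C)$ and $R^{\mathrm T}$, and complete them uniformly at random.

At step $i=1,2,\dots$, let $\psi_{i+d}$ be the normalized component of $Y^{\mathrm T}\phi_i$ orthogonal to the earlier $\psi$'s. Let $\phi_{i+d}$ be the normalized component of $Y\psi_i$ orthogonal to the earlier $\phi$'s. Given the earlier steps, the compression of $Y$ to $\{\phi_1,\dots,\phi_{i-1}\}^\perp\times\{\psi_1,\dots,\psi_{i-1}\}^\perp$ still has i.i.d. normal entries. Step $i$ reveals one of its rows and one of its columns.

Hence $T_n$ vanishes for $|i-j|>d$ and has independent entries. They are $N(0,1/s)$ for $|i-j|<d$. The variables $sT_n(i,i+d)^2$ and $sT_n(i+d,i)^2$ are $\chi^2$ with $s-o(s)$ and $n-o(s)$ degrees of freedom. Any finite set of entries thus satisfies the LDP with the corresponding terms of $\mathcal C$ as rate. Refinement and a diagonal argument give (a).

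Part (b) follows from (2.4) and the band structure. Finally, rotations fixing the nonrandom parts of the frames preserve the joint law of $(Y,\Phi,\Psi)$ and leave $T_n$ unchanged. This gives (c). ∎

**The upper bound.** By exponential tightness, it suffices to show that $I(G)\le c$ whenever $G_n\to G$ on a $c$-sequence $\mathcal E_n$. We may assume $\|A\|\le D$ on $\mathcal E_n$. Then $G$ has compact support, and the vectors $z_t=\tilde A^tx_n$ satisfy $|z_t|\to\ell_t=(\int\lambda^tdG)^{1/2}$. Fix $k$ and $\varepsilon>0$.

*Step 1.* Apply Lemma 2.2 to $\zeta_i=\sqrt s\,(z_{0i},\dots,z_{ki})$. We obtain a nonrandom set $S$ of $o(s)$ rows and columns outside which the $z_t$ are spread. Add the first $[\log n]$ rows to $S$. A ball in $\mathbb R^S$ has an $o(1)$-net of size $e^{o(s)}$. We may therefore refine so that $z_t|_S=\bar z_t+o(1)$ with $\bar z_t$ nonrandom.

*Step 2.* Along a subsequence, there is a nonrandom $n\times p$ matrix $Q$ with orthonormal columns supported in $S$ such that:

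- its first $p_0$ columns are coordinate vectors;
- its other columns tend to $0$ in the supremum norm;
- each $\bar z_t$ with $t$ even is within $\varepsilon+o(1)$ of its range.

Here $p$ and $p_0$ do not depend on $n$.

To see this, rank the rows of $S$ by decreasing $\sum_t\bar z_{ti}^2$, and pass to a subsequence along which the ranked values converge. Choose $p_0$ so that the limits beyond rank $p_0$ sum to less than $\varepsilon^2$. Choose $j_n\to\infty$ so slowly that the values of rank between $p_0$ and $j_n$ also sum to less than $\varepsilon^2$. The restrictions of the $\bar z_t$ to ranks beyond $j_n$ tend to $0$ in the supremum norm, and we may assume that their Gram matrix converges. Orthonormalize a maximal subfamily whose limiting Gram matrix is nonsingular. This gives the last $p-p_0$ columns.

Construct $Q'$, of size $s\times q$, in the same way from the odd $t$. By (2.2), along a subsequence $Q^{\mathrm T}x_n$ converges to a vector $x'$ as in (iv).

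*Step 3.* For columns $j$ and rows $i$ outside $S$, put $Z_j=Q^{\mathrm T}V_ne_j$ and $Z'_i=Q'^{\mathrm T}V_n^{\mathrm T}e_i$. Apply Lemma 2.2 to $(Z_j)$ and to $(\sqrt n\,x_{ni},Z'_i)$, and call the limits $\nu$ and $\nu'$. The rows and columns lying outside $S$ and outside the two new exceptional sets form the bulk. Refine so that $B_n=Q^{\mathrm T}AQ'\to B$.

Compress $A$ to the ranges of $Q$ and $Q'$ together with the bulk coordinates, and let $\hat x_n$ be the projection of $x_n$. The result has the form in Lemma 2.3, except that its bulk has law $\mu$. The columns of $R_n$ are the $Z_j/\sqrt s$, the rows of $C_n$ are the $Z_i'^{\mathrm T}/\sqrt s$, and (2.3) holds on $\mathcal E_n$. The four blocks are independent, since they involve disjoint nonrandom sets of entries.

On $\mathcal E_n$, each $z_t$ is within $\varepsilon+o(1)$ of its projection. The bulk parts of the $z_t$ and the columns of $R_n^{\mathrm T}$ and $C_n$ are spread. So for some $K$ and all large $n$, the projections form a $(2D\varepsilon,K)$-chain. The border has norm at most $2D$.

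*Step 4.* Let $\mathcal F_n\supset\mathcal E_n$ be the event that the border has norm at most $2D$ and that $B_n$, the two empirical laws and their second moments are within $o(1)$ of their limits. We claim that

$$P(\mathcal F_n)\le e^{-c_0s+o(s)},\tag{2.5}$$

where $c_0$ is the sum of the first three terms of (1.6). If that sum is infinite, the claim is for every finite $c_0$.

For a $p\times q$ matrix $\Theta$,

$$\log Ee^{s\operatorname{tr}\Theta^{\mathrm T}B_n}=\sum_{i,j\in S}\Lambda\big(\sqrt s\,(Q\Theta Q'^{\mathrm T})_{ij}\big).$$

Only $o(s)$ terms lie in the $p_0$ coordinate rows or the $q_0$ coordinate columns. For these use $\Lambda(t)\le(\sigma_\infty^2+\delta)t^2/2+C_\delta$, and for the others use $\Lambda(t)\le\sigma_*^2t^2/2$. The sum is then at most $(s/2)\sum\sigma_{ij}^2\Theta_{ij}^2+o(s)$. Chebyshev's inequality gives the first term of (1.6).

The $Z'_i$ are i.i.d., and their law $\pi'_n$ tends to $\pi'$ by the central limit theorem. Let $\rho_n$ be the empirical law of $\sqrt n\,x_{ni}$ over the $n'$ bulk rows. For bounded continuous $f$, the inequality of the means gives

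$$E\exp\sum_if(\sqrt n\,x_{ni},Z'_i)\le\Big(\int e^f\,d(\rho_n\otimes\pi'_n)\Big)^{n'}.$$

Chebyshev's inequality and the variational formula for entropy [7] yield the third term of (1.6). The second is obtained in the same way, and independence gives (2.5). In particular $c_0\le c$.

By (2.5), there are values of the border in $\mathcal F_n$ for which the bulk has a chain with probability at least $e^{-(c-c_0)s-o(s)}$. Fix such values. Replace the bulk by a normal one using Corollary 2.1 with $c+1$, and apply Lemma 2.3(a), (b). We obtain $T$ with $\mathcal C(T)\le c-c_0$, and thus a model with

$$c(\mathfrak m)\le c,\qquad\big||\tilde{\mathbf A}^t\mathbf x|-\ell_t\big|\le2C_1D\varepsilon\quad(0\le t\le k).$$

The constant $C_1$ does not depend on $\varepsilon$. Let $\varepsilon\to0$ and then $k\to\infty$. Since $G$ is determined by its moments, $I(G)\le c$.

**The lower bound.** Let $\mathfrak m$ have finite cost, let $\mathcal N$ be an open neighborhood of $G_{\mathfrak m}$, and let $\delta>0$. We construct vectors $\bar x_n$ with $|x_n-\bar x_n|^2\to1-|\mathbf x|^2$ such that the spectral measure $\bar G_n$ of $M_n$ at $\bar x_n$ satisfies

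$$\liminf s^{-1}\log P(\bar G_n\in\mathcal N)\ge-c(\mathfrak m)-\delta.\tag{2.6}$$

This suffices. Indeed, $d_{\rm BL}(G_n,\bar G_n)\le2|x_n-\bar x_n|+o(1)$, and $|\mathbf x|\to1$ when $G_{\mathfrak m}$ approaches a probability measure.

*Step 1.* We may assume that $f=d\nu/d\pi$ and $f'=d\nu'/d(\rho\otimes\pi')$ are continuous and bounded away from $0$ and $\infty$, with $\int f'(t,z)\pi'(dz)=1$ for all $t$.

To arrange this for $f'$, truncate it and restore the lost mass by adding a function of $t$. Then mix with the constant $1$, approximate almost everywhere by continuous functions with the same bounds, and normalize. By dominated convergence, the entropy and second moments change arbitrarily little. The same works for $f$. By polar decomposition, $R$, $C$ and $x''$ can be adjusted by correspondingly small amounts.

*Step 2.* Let $\kappa=\inf_{t\ne0}(t\Lambda'(t)-\Lambda(t))/\Lambda'(t)^2$. If $\kappa>0$, then $\Lambda(t)\le t\Lambda'(t)-\kappa\Lambda'(t)^2\le t^2/4\kappa$. Hence in all cases $\kappa\le1/2\sigma_*^2$. Choose $t_*\ne0$ nearly attaining $\kappa$, and put $m_*=\Lambda'(t_*)$.

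Orthogonal changes of the last $p-p_0$ coordinates of $\mathbb R^p$ and the last $q-q_0$ coordinates of $\mathbb R^q$ alter neither the cost nor $G_{\mathfrak m}$. So we may assume that $(B_{ij})_{i>p_0,j>q_0}$ is diagonal, with nonzero entries of the sign of $m_*$.

Assign disjoint groups of rows of $V_n$ to the indices $1,\dots,p$, and disjoint groups of columns to $1,\dots,q$, as follows.

- The first $p_0$ row groups and the first $q_0$ column groups are singletons.
- If $B_{ij}\ne0$ with $i>p_0$ and $j>q_0$, both groups have size $[\sqrt s\,B_{ij}/m_*]$.
- All other groups have size $[\sqrt s\,]$.

If $x'_j$ is the nonzero term $a_i$, group $j$ is row $i$. The other row groups avoid the first $[\log n]$ rows.

Let $S$ be the union of the groups and call its complement the bulk. Let the columns of $Q$ and $Q'$ be the normalized indicators of the groups. Put $\bar x_n=Qx'+x''_n$, where $x''_n$ is the restriction of $x_n$ to the bulk rows beyond $[\log n]$. By (2.2), $x''_n$ is spread and $|x_n-\bar x_n|^2\to1-|\mathbf x|^2$.

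*Step 3.* Let $A_{11},A_{12},A_{21}$ be the border blocks of $A$. Define $Z_j$, $Z'_i$, $R_n=Q^{\mathrm T}A_{12}$ and $C_n=A_{21}Q'$ as before. Let $c_0=c(\mathfrak m)-\mathcal C(T)$. We claim that there are border events $\mathcal F_n$, of probability at least $e^{-(c_0+\delta)s}$ for large $n$, on which (2.3) holds, $s^{-1}\sum|Z_j|^4$ and $s^{-1}\sum|Z'_i|^4$ are bounded, and

$$\|A_{11}-QBQ'^{\mathrm T}\|\to0,\tag{2.7}$$

$$(\mathrm{Id}-QQ^{\mathrm T})A_{12}R_n^{\mathrm T}\to0,\qquad(\mathrm{Id}-Q'Q'^{\mathrm T})A_{21}^{\mathrm T}(x''_n,C_n)\to0.\tag{2.8}$$

For (2.7), treat each pair of groups separately. A centered i.i.d. matrix $W$ with $O(\sqrt s)$ rows and columns and finite fourth moment has $E\operatorname{tr}(WW^{\mathrm T})^2=O(s^{3/2})$. Its norm is therefore $o(\sqrt s)$ in probability, and pairs with $B_{ij}=0$ cost nothing.

If $B_{ij}\neq0$ with $i>p_0$ and $j>q_0$, tilt the entries by $e^{t_*v}$. The cost is $sB_{ij}^2(t_*m_*-\Lambda(t_*))/m_*^2+o(s)$, which is acceptable by the choice of $t_*$.

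In the remaining case $\sigma_\infty>0$, and the block has $N=O(\sqrt s)$ entries. Require each to equal $(1+o(1))m$, where $m=B_{ij}\sqrt{s/N}$. By (1.2), $m^{-2}\Lambda(m\theta)\to\sigma_\infty^2\theta^2/2$. The Gärtner–Ellis theorem [7] gives cost $(1+o(1))m^2/2\sigma_\infty^2$ per entry, and thus $sB_{ij}^2/2\sigma_\infty^2+o(s)$ in all.

Next, tilt column $j$ of $A_{12}$ by $f(Z_j)$ and row $i$ of $A_{21}$ by $f'(\sqrt n\,x''_{ni},Z'_i)$, normalizing each factor. The untilted $Z_j$ and $Z'_i$ converge in law to $\pi$ and $\pi'$ and have bounded moments of all orders. Under the tilt, Chebyshev's inequality therefore gives the last two limits in (2.3) and the fourth moment bounds. It also shows that the log likelihood ratio divided by $s$ tends in probability to $\mathcal H(\nu|\pi)+y\mathcal H(\nu'|\rho\otimes\pi')$.

Let $v_j$ be the $j$th column of $\sqrt s\,A_{12}$. Exchangeability within groups gives $E(v_j|Z_j)=QZ_j$, also under the tilt. The first expression in (2.8) is $s^{-1}\sum_j(v_j-QZ_j)Z_j^{\mathrm T}$. This is a sum of independent centered terms, with mean square $O(|S|/s)\to0$. The second expression is handled in the same way.

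Undoing the tilts proves the claim. By (2.1), we may also require the border to have bounded norm on $\mathcal F_n$.

*Step 4.* Fix any sequence of borders in $\mathcal F_n$, and first take the bulk to be normal. Apply Lemma 2.3, identifying $\mathbb R^p$ and $\mathbb R^q$ with the ranges of $Q$ and $Q'$. On the $\mathcal C(T)$-sequence of part (a), put $z_t=\iota\tilde{\mathbf A}^t\mathbf x$.

By part (b), the projection of $\tilde Az_t-z_{t+1}$ on the bulk and on these two ranges tends to $0$. The remaining component tends to $0$ in conditional probability, by (2.7), (2.8) and part (c). Here we use that a map of bounded norm and rank $o(s)$ sends each uniform vector in (c) to a vector of mean square $o(1)$.

By Markov's inequality, with conditional probability at least $1/2$ these uniform vectors also have $s\sum u_i^4$ bounded. The other bulk vectors involved are spread. So for every $\varepsilon$ there is $K$ such that the normal bulk has an $(\varepsilon,K)$-chain, with $x=\bar x_n$ and $\ell_t=|\tilde{\mathbf A}^t\mathbf x|$, with probability at least $e^{-s\mathcal C(T)-o(s)}$.

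Corollary 2.1 returns us to the bulk with law $\mu$. Given the border, the moments of $\bar G_n$ up to order $k$ are within $O(\varepsilon)$ of those of $G_{\mathfrak m}$ with probability at least $e^{-s\mathcal C(T)-o(s)}$. This bound is uniform on $\mathcal F_n$, because the sequence of borders was arbitrary. Since $G_{\mathfrak m}$ has compact support, large $k$ and small $\varepsilon$ force $\bar G_n\in\mathcal N$. This proves (2.6).

Finally, $I$ is lower semicontinuous by definition. It is good by the lower bound and exponential tightness. ∎

## 3. PROOF OF THEOREM 2

For $0\le\tau\le1$ define

$$h_\tau(u)=\begin{cases}\tau g(u/\tau),&0\le u<\tau,\\0,&\tau\le u\le1,\\g(u),&u>1.\end{cases}$$

This function is convex and continuous, with values in $[0,\infty]$. Its conjugate $h_\tau^*(\theta)$ equals $-\log(1-\theta)$ on $[0,1)$ and $-\tau\log(1-\theta)$ for $\theta<0$. The right side of (1.7) is therefore $\exp(\frac12\operatorname{tr}h_\tau^*(\Theta))$. On $(0,\infty)$, the function $u-h_\tau(u)$ is nondecreasing and $g-h_\tau$ is nonincreasing.

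In this section $\int t^2d\rho=1$. For $\nu,\nu'$ as in (ii), put

$$\Sigma=\int zz^{\mathrm T}d\nu,\qquad m=\int tz\,d\nu',\qquad\Sigma'=\int zz^{\mathrm T}d\nu',\qquad\Sigma_0=\Sigma'-mm^{\mathrm T}.$$

**LEMMA 3.1.** *Condition $(\mathrm C_\tau)$ holds if and only if*

$$2\mathcal H(\nu|\pi)\ge\operatorname{tr}h_\tau(\Sigma)\tag{3.1}$$

*for all $p$ and $\nu$, with $\pi=\mu^{\otimes p}$. In that case $\sigma_*=1$, (3.1) holds for all $\pi$ in* (i), *and*

$$2\mathcal H(\nu'|\rho\otimes\pi')\ge|m|^2+\operatorname{tr}h_\tau(\Sigma_0).\tag{3.2}$$

*Proof.* The equivalence follows from the two variational formulas

$$\log\int e^fd\pi=\sup_\nu\Big(\int fd\nu-\mathcal H(\nu|\pi)\Big),\qquad\operatorname{tr}h_\tau(\Sigma)=\sup_\Theta\big(\operatorname{tr}\Theta\Sigma-\operatorname{tr}h_\tau^*(\Theta)\big).$$

Apply (1.7) to $Q\Theta Q^{\mathrm T}$, where the columns of $Q$ are normalized indicators of disjoint groups. The central limit theorem and Fatou's lemma extend (1.7), and hence (3.1), to every $\pi$ in (i).

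Write $\nu'=\rho(dt)\nu_t(dz)$. Let $m(t)$ be the mean of $\nu_t$, and put $N=\int m(t)m(t)^{\mathrm T}d\rho$. By the Cauchy–Schwarz inequality, $N\ge mm^{\mathrm T}$. Apply (3.1) to $\int\nu_t^{\otimes\ell}d\rho$, with reference measure $\pi'^{\otimes\ell}$. By convexity of entropy,

$$2\ell\,\mathcal H(\nu'|\rho\otimes\pi')\ge(\ell-1)\operatorname{tr}h_\tau(\Sigma'-N)+\operatorname{tr}h_\tau(\Sigma'+(\ell-1)N).$$

Divide by $\ell$ and let $\ell\to\infty$. Since $h_\tau(u)/u\to1$, we get the lower bound $\operatorname{tr}h_\tau(\Sigma'-N)+\operatorname{tr}N$. This is at least the right side of (3.2), because $u-h_\tau(u)$ is nondecreasing.

With $\rho=\delta_1$ and $\pi'=\mu$, (3.2) gives $2\mathcal H(\nu|\mu)\ge(\int z\,d\nu)^2$. Hence $\Lambda(t)\le t^2/2$. ∎

**LEMMA 3.2.** *Let $\kappa>0$ and $\tau=(1-\kappa)_+$. If the symmetric matrices $0<r\le\mathrm{Id}$ and $W>0$ satisfy $r^{1/2}Wr^{1/2}\le\Sigma$, then*

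$$-\kappa\log\det r+\operatorname{tr}g(W)\ge\operatorname{tr}(g-h_\tau)(\Sigma).$$

*In dimension one, the right side is the infimum of the left over $r<1$ and $rW<\Sigma$.*

*Proof.* Let $\sigma_i$ be the eigenvalues of $r^{1/2}Wr^{1/2}$. Let $\omega_i\ge1$ be the diagonal entries of $r^{-1}$ in a corresponding eigenbasis. By Hadamard's inequality, the left side satisfies

$$\sum_i(\omega_i\sigma_i-1-\log\sigma_i)-(1-\kappa)\log\det r^{-1}\ge\sum_i(\omega_i\sigma_i-\tau\log\omega_i-1-\log\sigma_i).$$

The minimum of $\omega\sigma-\tau\log\omega$ over $\omega\ge1$ is $\sigma-h_\tau(\min(\sigma,1))$. So the sum is at least $\sum(g-h_\tau)(\sigma_i)$. Monotonicity of $g-h_\tau$ gives the inequality.

In dimension one, let $W$ be the point of $[\tau,1]$ nearest to $\Sigma$, and let $r\uparrow\min(1,\Sigma/W)$. ∎

We compare $\mathcal C(T)$ with $I_0$ by estimating one Wishart probability in two ways. For the rest of this section, $A$ has $N(0,1/s)$ entries. The matrices $Q$ and $Q'$ consist of the first $p$ and $q$ coordinate vectors, and $x=e_{p+1}$.

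Two LDPs at speed $N$ follow directly from the classical densities (for the second, see [9]).

- A Wishart matrix of fixed order with $N-O(1)$ degrees of freedom, divided by $N$, has rate $\frac12\operatorname{tr}g(W)$.
- A corner $U$ of fixed size of a Haar orthogonal matrix of order $N-O(1)$ has rate $-\frac12\log\det(\mathrm{Id}-U^{\mathrm T}U)$.

In particular, the border data in (2.3) satisfy an LDP at speed $s$ with rate

$$J=\tfrac12\big(|B|^2+\operatorname{tr}g(\Sigma)+y|m|^2+y\operatorname{tr}g(\Sigma_0)\big).\tag{3.3}$$

We also use bidiagonalization started from $\phi_1=x$ [18, 8]:

$$A^{\mathrm T}\phi_i=\beta_{i-1}\psi_{i-1}+\alpha_i\psi_i,\qquad A\psi_i=\alpha_i\phi_i+\beta_i\phi_{i+1},\qquad\beta_0=0.\tag{3.4}$$

After $k$ steps, the variables $s\alpha_i^2\sim\chi^2_{s-i+1}$ and $s\beta_i^2\sim\chi^2_{n-i}$ are independent. Their joint rate $I_0^{(k)}$ is the sum of the first $k$ terms of (1.3). The frames $(\phi_2,\dots,\phi_{k+1})$ in $x^\perp$ and $(\psi_1,\dots,\psi_k)$ are uniform, and independent of each other and of the coefficients. Given all these, the compression of $A$ to $\{\phi_1,\dots,\phi_k\}^\perp\times\{\psi_1,\dots,\psi_k\}^\perp$ has i.i.d. $N(0,1/s)$ entries.

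**LEMMA 3.3.** *Let $a=0$, $\tau_1=(1-y)_+$ and $\tau_2=(1-1/y)_+$. Every model satisfies*

$$I_0(G_{\mathfrak m})\le\mathcal C(T)+\tfrac12\big(|B|^2+\operatorname{tr}h_{\tau_1}(\Sigma)+y|m|^2+y\operatorname{tr}h_{\tau_2}(\Sigma_0)\big).$$

*Proof.* The statement involves only the matrices in (1.5). By a small perturbation and lower semicontinuity of $I_0$, we may assume $\Sigma>0$ and $\Sigma_0>0$. We may also assume $\mathcal C(T)<\infty$.

By (3.3) and Lemma 2.3, there is a $(J+\mathcal C(T))$-sequence on which (2.3) holds, $\|A\|$ is bounded and $G_n\to G_{\mathfrak m}$. Refine it so that all $\alpha_i$ and $\beta_i$ converge. The limiting bidiagonal matrix has spectral measure $G_{\mathfrak m}$.

Fix $k$. Write the component of $Q$ orthogonal to $\phi_1,\dots,\phi_k$ as $Q_1r^{1/2}$, where $Q_1$ has orthonormal columns and $0<r\le\mathrm{Id}$. Write the component of $Q'$ orthogonal to $\psi_1,\dots,\psi_k$ as $Q'_1r'^{1/2}$ in the same way.

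Let $\Pi$ project on the orthogonal complement of $\psi_1,\dots,\psi_k$ and the range of $Q'$. Let $\Pi'$ project on the orthogonal complement of $\phi_1,\dots,\phi_{k+1}$ and the range of $Q$. Put

$$W=Q_1^{\mathrm T}A\Pi A^{\mathrm T}Q_1,\qquad W'=(s/n)\,Q_1'^{\mathrm T}A^{\mathrm T}\Pi'AQ'_1.$$

These involve orthogonal blocks of the normal compression. They are therefore normalized Wishart matrices, independent of each other and of the first $k$ steps. By (3.4),

$$r^{1/2}Wr^{1/2}=Q^{\mathrm T}A\Pi A^{\mathrm T}Q\le R_nR_n^{\mathrm T}\to\Sigma,$$

$$r'^{1/2}W'r'^{1/2}\le(s/n)\,Q'^{\mathrm T}A^{\mathrm T}(\mathrm{Id}-QQ^{\mathrm T}-xx^{\mathrm T})AQ'\to\Sigma_0.$$

Refine so that $r,r',W,W'$ converge. By independence, their limits satisfy

$$J+\mathcal C(T)\ge I_0^{(k)}+\tfrac12\big[-y\log\det r+\operatorname{tr}g(W)\big]+\tfrac y2\big[-y^{-1}\log\det r'+\operatorname{tr}g(W')\big].$$

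In particular the limits are nonsingular. Apply Lemma 3.2 to both brackets, use (3.3), and let $k\to\infty$. ∎

We now prove the theorem.

*The inequality $I\le I_0$.* Given coefficients $(\alpha_i,\beta_i)$, take $p=q=0$, $d=1$, $x''=1$ and

$$T_{ii}=0,\quad T_{2i-1,2i}=\alpha_i,\quad T_{2i+1,2i}=\beta_i,\quad T_{2i,2i+1}=1,\quad T_{2i,2i-1}=\sqrt y.$$

This model has the spectral measure of $LL^{\mathrm T}$ at $e_1$, and its cost is (1.3).

*Sufficiency.* Let $(\mathrm C_\tau)$ hold with $\tau=\max(\tau_1,\tau_2)$. Then $(\mathrm C_{\tau_1})$ and $(\mathrm C_{\tau_2})$ hold, and $\sigma_\infty\le\sigma_*=1$. Lemmas 3.1 and 3.3 give $c(\mathfrak m)\ge I_0(G_{\mathfrak m})$ for every model. Since $I_0$ is lower semicontinuous, $I\ge I_0$.

*Necessity.* Suppose $(\mathrm C_\tau)$ fails. By Lemma 3.1 there is a law $\nu_0$ on some $\mathbb R^\ell$ with

$$2\mathcal H(\nu_0|\mu^{\otimes\ell})<\operatorname{tr}h_\tau\Big(\int zz^{\mathrm T}d\nu_0\Big).\tag{3.5}$$

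Mixing in a small multiple of $\mu^{\otimes\ell}$, we may assume that its covariance matrix is nonsingular. Fix a small $\delta>0$.

*Case I: $y\le1$.* Take $p=p_0=\ell$, $q=0$ and $\nu=\nu_0$. In the Wishart model we may rotate $Q$ so that $\Sigma=\operatorname{diag}(\sigma_i)$. By Lemma 3.2 with $\kappa=y$, choose $r_i\in(0,1)$ and $W_i>0$, with $r_iW_i<\sigma_i$, that nearly attain $(g-h_\tau)(\sigma_i)$. Let $k=2\ell+2$, and choose positive coefficients $(\alpha_i,\beta_i)_{i\le k}$ with

$$(1-r_i)(\beta_{2i-1}^2+\alpha_{2i}^2)=\sigma_i-r_iW_i,\qquad i\le\ell.$$

Let $Q_1$ be the orthonormal polar factor of the component of $Q$ orthogonal to $\phi_1,\dots,\phi_{k+1}$. Require the following, each up to $o(1)$:

- the first $k$ pairs of coefficients in (3.4) take the chosen values;
- the projection of $Qe_i$ on $\phi_1,\dots,\phi_{k+1}$ is $\sqrt{1-r_i}\,\phi_{2i}$;
- the Wishart matrix $Q_1^{\mathrm T}AA^{\mathrm T}Q_1$ is $\operatorname{diag}(W_i)$.

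These requirements are independent. They define a $c$-sequence with

$$c=I_0^{(k)}+\tfrac12\operatorname{tr}(g-h_\tau)(\Sigma)+\delta.$$

Refine so that $\|A\|$ is bounded and $G_n$ converges to some $G$. Then $I_0(G)\ge I_0^{(k)}$. The range of $A^{\mathrm T}Q_1$ is orthogonal to $\psi_1,\dots,\psi_k$, so (3.4) gives $Q^{\mathrm T}AA^{\mathrm T}Q\to\Sigma$.

This behavior of the border has rate $J=\frac12\operatorname{tr}g(\Sigma)$. Condition on suitable values of the border, as after (2.5), and apply Lemma 2.3. We obtain $T$ with $\mathcal C(T)\le c-J$ for which the resulting model has spectral measure $G$. By (3.5), for small $\delta$,

$$I(G)\le\mathcal H(\nu_0|\mu^{\otimes\ell})+I_0^{(k)}-\tfrac12\operatorname{tr}h_\tau(\Sigma)+\delta<I_0^{(k)}\le I_0(G).$$

*Case II: $y>1$.* Take $p=0$, $q=q_0=\ell$ and $\nu'=\rho\otimes\nu_0$. Then $\Sigma_0$ dominates the covariance matrix of $\nu_0$, so $\Sigma_0>0$. By (3.5) and the monotonicity of $u-h_\tau(u)$,

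$$2\mathcal H(\nu_0|\mu^{\otimes\ell})<|m|^2+\operatorname{tr}h_\tau(\Sigma_0).\tag{3.6}$$

Rotate $Q'$ so that $\Sigma_0=\operatorname{diag}(\sigma_i)$. Choose $r_i$ and $W_i$ as before, now with $\kappa=1/y$. With $k=2\ell+2$, choose positive coefficients such that $\beta_1=1$, $\alpha_1$ is large, and

$$(1-r_i)(\alpha_{2i+1}^2+\beta_{2i+1}^2)=y(\sigma_i-r_iW_i),\qquad i\le\ell.$$

Require the coefficients in (3.4) to approach these values, and the projection of $Q'e_i$ on $\psi_1,\dots,\psi_k$ to approach

$$\sqrt{1-r_i}\,\psi_{2i+1}+(\sqrt y\,m_i/\alpha_1)\psi_1.$$

The orthogonal component of $Q'$ is $Q'_1r'^{1/2}$, with $r'\to\operatorname{diag}(r_i)-y\,mm^{\mathrm T}/\alpha_1^2$. The matrix $W'=(s/n)Q_1'^{\mathrm T}A^{\mathrm T}AQ'_1$ is an independent normalized Wishart matrix. With $\|A\|$ bounded, (3.4) gives $x^{\mathrm T}AQ'\to\sqrt y\,m^{\mathrm T}$ and

$$y^{-1}Q'^{\mathrm T}A^{\mathrm T}(\mathrm{Id}-xx^{\mathrm T})AQ'=\operatorname{diag}(\sigma_i-r_iW_i)+mm^{\mathrm T}/\alpha_1^2+r'^{1/2}W'r'^{1/2}+o(1).$$

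Prescribe the limit of $W'$ so that the right side tends to $\Sigma_0$. As $\alpha_1\to\infty$, the limits of $r'$ and $W'$ approach $\operatorname{diag}(r_i)$ and $\operatorname{diag}(W_i)$. For large $\alpha_1$ we therefore have a $c$-sequence with $c=I_0^{(k)}+\frac y2\operatorname{tr}(g-h_\tau)(\Sigma_0)+\delta$.

Conclude as in Case I, with $J=\frac y2(|m|^2+\operatorname{tr}g(\Sigma_0))$. By (3.6),

$$I(G)\le y\,\mathcal H(\nu_0|\mu^{\otimes\ell})+c-J<I_0^{(k)}\le I_0(G).\qquad∎$$

## 4. PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The set of $\tau\in[0,1]$ for which (1.7) holds is closed, and with any point it contains all smaller ones. By Lemma 3.1 it is empty if $\sigma_*>1$.

Write $\Theta=\Theta_+-\Theta_-$, and let $\xi$ have law $\mu^{\otimes p}$. The function $e^{\xi^{\mathrm T}\Theta_+\xi/2}$ is the average of $e^{\theta\cdot\xi}$ over $\theta\sim N(0,\Theta_+)$. Hence $(\mathrm C_\tau)$ follows from

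$$Ee^{\theta\cdot\xi-\xi^{\mathrm T}\Theta_-\xi/2}\le e^{|\theta|^2/2}\det(\mathrm{Id}+\Theta_-)^{-\tau/2}\quad\text{for all }\theta.\tag{4.1}$$

If $\sigma_*=1$, then (4.1) holds with $\tau=0$.

For $v_{11}=\sqrt b\,\eta+\sqrt{1-b}\,\zeta$, integrate over the normal part first. The left side of (4.1) is at most $e^{|\theta|^2/2}\det(\mathrm{Id}+(1-b)\Theta_-)^{-1/2}$. Since $1+(1-b)u\ge(1+u)^{1-b}$, condition $(\mathrm C_{1-b})$ holds.

If $\mu$ has an atom, then $Ee^{-u(\xi_1-\xi_2)^2}\ge P(\xi_1=\xi_2)>0$ for all $u$. So $(\mathrm C_\tau)$ fails for every $\tau>0$.

It remains to show that $(\mathrm C_1)$ forces $\mu=\gamma$. Let $f_u$ be the density of $N(u,\frac12)$ with respect to $\gamma$. If $\nu$ has mean $m$ and variance $\sigma^2$, then by (3.2) with $\rho=\delta_1$,

$$2\int\log f_u\,d\nu\le m^2-\sigma^2+\log2\le m^2+g(\sigma^2)\le2\mathcal H(\nu|\mu).$$

Hence $\int f_u\,d\mu\le1$. The average of $f_u$ over $u\sim N(0,\frac12)$ is identically $1$, so $\int f_u\,d\mu=1$ for all $u$. Thus $e^{-z^2/2}\mu(dz)$ and $e^{-z^2/2}\gamma(dz)$ have the same Laplace transform, and $\mu=\gamma$. Theorem 2 now gives all the assertions. ∎

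*Proof of Corollary 2.* If $\mu=\gamma$, the law of $G_n$ does not depend on $x_n$, so $I=I_0$ by Theorem 2.

For the converse, let $x$ be $e_1$ or $(e_1+e_2)/\sqrt2$, with $p=1$ or $2$ accordingly. Let $J_x$ be the Cramér rate function of $(x\cdot\xi)^2$, where $\xi\sim\mu^{\otimes p}$. Let $G^u$ be the measure with $\alpha_1^2=u$, all other $\alpha_i=1$, and all $\beta_i^2=y$. Then $I_0(G^u)=g(u)/2$.

We claim that $I(G^u)=J_x(u)$ for $u$ near $1$. Cramér's theorem for $x^{\mathrm T}M_nx$, together with (2.1), gives $I(G^u)\ge J_x(u)$.

For the reverse inequality, take $p_0=p$, $q=0$ and the matrix $T$ with $\mathcal C(T)=0$. Let $\nu$ be proportional to $e^{\theta(x\cdot z)^2}\mu^{\otimes p}$, with $\theta$ chosen so that $x^{\mathrm T}\Sigma x=u$. By exchangeability, $x$ is an eigenvector of $\Sigma$. This model therefore has spectral measure $G^u$, and its cost is $J_x(u)$. The claim follows.

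If $I(G^u)=I_0(G^u)$ for $u$ near $1$, then $(x\cdot\xi)^2$ is $\chi^2_1$. For the characteristic function $\hat\mu$, the two directions give $\operatorname{Re}\hat\mu(t)=e^{-t^2/2}$ and $\operatorname{Re}(\hat\mu(t)^2)=e^{-t^2}$. So $\operatorname{Im}\hat\mu=0$ and $\mu=\gamma$. This proves (a).

Now let $y\le1$, so that $F_y$ is continuous. For every $\varepsilon>0$,

$$s^{-1}\log P(\sup|F_n-F_y|>\varepsilon)\to-\infty.$$

For bounded entries this follows from the concentration at speed $n^2$ in [13]. In general, replace the entries by standardized truncations at a high level. By Cramér's theorem this changes $V_n/\sqrt s$ by at most $\delta\sqrt n$ in Hilbert–Schmidt norm, outside an event of probability $e^{-c'n^2}$. The Hoffman–Wielandt inequality then gives the same conclusion.

Since $|F_y(\lambda_i)-i/n|\le\sup|F_n-F_y|$, the measures $\Gamma_n$ and $G_n\circ F_y^{-1}$ are exponentially equivalent. The contraction principle gives the LDP in (b).

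An $\ell^2$ eigenvector of the Jacobi matrix of $G^u$ must be geometric from its second coordinate on, with ratio $|w|<1$. The first two equations then force $u=1+\sqrt y/w$. So for $|u-1|<\sqrt y$, the measure $G^u$ is carried by the open interval $((1-\sqrt y)^2,(1+\sqrt y)^2)$. It is then the only measure with image $G^u\circ F_y^{-1}$. The rate of $\Gamma_n$ at this image is $J_x(u)$, while in the Haar case it is $g(u)/2$. The argument for (a) completes the proof. ∎

## 5. PROOF OF LEMMA 2.1

Choose $D$ as in (2.1), with $c+1$ in place of $c$. Let $\mathcal U_0\subset\mathcal U$ be a $1/s$-net in the supremum norm, with $\log|\mathcal U_0|=O(s\log s)$.

Let $\chi_0$ be smooth, with bounded derivatives of orders one to three, equal to $r^2$ on $[-1,1]$ and lying between $1$ and $r^2$ elsewhere. Put $b=\log s$ and $\chi(r)=b^2\chi_0(r/b)$. For $(u,f)\in\mathcal U_0$, define

$$r_{it}=\sqrt s\,(\tilde Yu_t-f_t)_i,\qquad H_{u,f}(Y)=\sum_{i,t}\chi(r_{it}),\qquad F(Y)=-b^{-2}\log\sum_{\mathcal U_0}e^{-b^2H_{u,f}(Y)}.$$

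Then $F\le\min H_{u,f}\le F+o(s)$. For large $n$, the conditions $\Delta(Y)\le\varepsilon$ and $\|Y\|\le D$ imply $F(Y)\le2\varepsilon^2s$.

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2\varepsilon^2]$ and to $1$ on $[3\varepsilon^2,\infty)$. Put

$$\Xi(Y)=\exp\{-(c+1)s\,\omega(F(Y)/s)\}.$$

For large $n$,

$$P(\Delta(Y)\le\varepsilon,\ \|Y\|\le D)\le E\,\Xi(Y),\tag{5.1}$$

$$E\,\Xi(Y')\le P\big(\min H_{u,f}(Y')\le4\varepsilon^2s\big)+e^{-(c+1)s}.\tag{5.2}$$

We first compare the two expectations. Regard $\Xi$ as a function $\varphi(v)$ of one entry $v$ of $\sqrt s\,Y$. Only $2k$ of the $r_{it}$ depend on $v$, and each is affine with slope at most $K/\sqrt s$. Hence $|\partial_v^jH_{u,f}|=O(bs^{-j/2})$ for $j=1,2,3$. Differentiating $F$ and $\Xi$ gives

$$|\varphi^{(j)}(v)|\le\eta^j\varphi(v)\quad(j=1,2,3),\qquad\eta=s^{-1/2}(\log s)^{O(1)},$$

uniformly in all the entries. In particular $\varphi(v)\le\varphi(0)e^{\eta|v|}$. By Taylor's formula and (1.1), under either law of $v$,

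$$E\varphi(v)=\varphi(0)+\tfrac12\varphi''(0)+O(\eta^3)\varphi(0).$$

The sum of the first two terms is at least $\varphi(0)/2$. Changing the law of one entry therefore multiplies $E\,\Xi$ by $1+O(\eta^3)$. There are $O(s^2)$ entries and $s^2\eta^3=o(s)$, so

$$E\,\Xi(Y)\le e^{o(s)}E\,\Xi(Y').\tag{5.3}$$

It remains to remove the truncation in $\chi$. Suppose that $H_{u,f}(Y')\le4\varepsilon^2s$ and $\|Y'\|\le D$. Let $S$ be the set of indices $i$ for which some $|r_{it}|$ exceeds $b$. Then $|S|\le4\varepsilon^2s/b^2=o(s)$, and the $r_{it}^2$ with $i\notin S$ sum to at most $4\varepsilon^2s$.

Let $Y'_S$ be $Y'$ with the rows and columns in $S$ set to zero. The restrictions of $u_t$ and $f_t$ to $S$ are $o(1)$, by flatness. Hence, for large $n$,

$$\Big(\sum_t|\tilde Y'_Su_t-f_t|^2\Big)^{1/2}\le\tfrac52\varepsilon.\tag{5.4}$$

For a nonrandom $S$ with $|S|\le4\varepsilon^2s/b^2$, let $\mathcal A_S$ be the event that (5.4) holds for some member of $\mathcal U_0$. On $\mathcal A_S$, select the first such member. The event and the selection depend only on $Y'_S$, which is independent of $Y'-Y'_S$. Moreover,

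$$E\big(|(\tilde Y'-\tilde Y'_S)u_t|^2\,\big|\,Y'_S\big)\le2|S|(n+s)K^2/s^2=o(1).$$

By Markov's inequality, $P(\mathcal A_S)\le2P(\Delta(Y')\le3\varepsilon)$ for large $n$. There are $e^{o(s)}$ possible sets $S$, so

$$P\big(\min H_{u,f}(Y')\le4\varepsilon^2s\big)\le e^{o(s)}P(\Delta(Y')\le3\varepsilon)+e^{-(c+1)s}.$$

Combining this with (2.1) and (5.1)–(5.3) proves the lemma. ∎

## REFERENCES

[1] Augeri, F., Guionnet, A., and Husson, J. (2021). Large deviations for the largest eigenvalue of sub-Gaussian matrices. *Comm. Math. Phys.* **383** 997–1050.

[2] Bai, Z. D., Miao, B. Q., and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

[3] Bloemendal, A., and Virág, B. (2016). Limits of spiked random matrices II. *Ann. Probab.* **44** 2726–2769.

[4] Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

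[5] Cook, N. A., Ducatez, R., and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.

[6] Dembo, A., Lubetzky, E., and Zeitouni, O. (2021). Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.* **31** 2864–2880.

[7] Dembo, A., and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[8] Dumitriu, I., and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43** 5830–5847.

[9] Eaton, M. L. (1989). *Group Invariance Applications in Statistics.* Institute of Mathematical Statistics, Hayward.

[10] Gamboa, F., Nagel, J., and Rouault, A. (2016). Sum rules via large deviations. *J. Funct. Anal.* **270** 509–559.

[11] Gamboa, F., and Rouault, A. (2011). Large deviations for random spectral measures and sum rules. *Appl. Math. Res. Express* **2011** 281–307.

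[12] Guionnet, A., and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.* **48** 1436–1465.

[13] Guionnet, A., and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Comm. Probab.* **5** 119–136.

[14] Husson, J., and McKenna, B. (2023). Large deviations for the largest eigenvalue of generalized sample covariance matrices. arXiv:2302.02847.

[15] Noiry, N., and Rouault, A. (2020). Large deviations for spectral measures of some spiked matrices. arXiv:2009.12541.

[16] Silverstein, J. W. (1981). Describing the behavior of eigenvectors of random matrices using sequences of measures on orthogonal groups. *SIAM J. Math. Anal.* **12** 274–281.

[17] Silverstein, J. W. (1984). Some limit theorems on the eigenvectors of large dimensional sample covariance matrices. *J. Multivariate Anal.* **15** 295–324.

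[18] Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* **13** 1364–1368.

[19] Silverstein, J. W. (1990). Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. *Ann. Probab.* **18** 1174–1194.

[20] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press, Cambridge.

[21] Xi, H., Yang, F., and Yin, J. (2020). Convergence of eigenvector empirical spectral distribution of sample covariance matrices. *Ann. Statist.* **48** 953–982.
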